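# A Global and Order-Optimal Range-Only Bearing Estimator for Planar Localization and Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that measures only its distance to a landmark must infer the bearing from its own motion. The estimator of Marcantoni, Jayawardhana and Bunte does so with one angle and one stored range per landmark, but its analysis needs exact data, small steps and a cone condition on the velocity. We give a planar estimator that needs none of these. It has the same storage per landmark, plus five numbers shared by all landmarks. For a static landmark, known agent positions, ranges at most $R$ and an unknown noise bound $\nu$, its error is at most $CR\nu/W$ on every path, at every time and from every initial guess. Here $W$ is the width of the path so far, and $C$ is a large constant depending only on the gain. Exact data thus give the exact landmark as soon as the path is not straight. On every path of diameter at most $R/4$, unlimited memory improves the worst-case error by at most a constant factor. Under persistent excitation of known level, a restarted version tracks drifting landmarks, with global exponential convergence up to a disturbance term.

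## I. Introduction

Range-only simultaneous localization and mapping arises when a vehicle explores with radio or acoustic ranging devices. One measurement places a landmark on a circle, so only its bearing remains unknown. For large maps, the memory spent on each landmark should be as small as possible.

Marcantoni, Jayawardhana and Bunte [1] proposed an estimator that keeps only a bearing and the previous range. Their Propositions III.1–III.3 state that it contracts, and that it finds the landmark unless the agent moves on a line. The hypotheses are exact data, a small-angle approximation, range-dependent gain bounds, and a velocity that always stays in a cone determined by the estimate. The approach was applied to formation control in [2].

Global convergence under persistent excitation is known for observers that treat squared ranges as linear measurements [3]–[5], with robustness to drift in [3]. A recursive least-squares version appears in [6]. These designs store a position and at least one further number per landmark. Polar coordinates about an earlier agent position are used in [7], and an equivariant filter is developed in [8]. For bounded noise, Calafiore [9], [10] gives guaranteed enclosures and anchor selection rules for a batch of measurements. We know of no earlier estimator that stores only its estimate for each landmark and attains the optimal order of worst-case error path by path.

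In this paper we construct such an estimator in the plane, for known agent positions and bounded ranges. Theorem III.5 removes the four hypotheses of [1] listed above. It replaces asymptotic convergence by exact recovery at the first non-collinear position, and gives a noise bound that does not depend on the sampling time. Theorem III.6 treats drifting landmarks under persistent excitation. Proposition III.7 gives matching lower bounds for paths that are small relative to $R$. The price is a few shared variables summarizing the path, and Proposition III.8 shows that the information used by the update of [1] does not suffice.

The shared variables follow Chan's doubling rule for approximating the width of a point stream [11]. With more storage, one could keep several well-spread ranges and trilaterate. Here each update overwrites the only record of the earlier measurements, and the number of updates is unbounded. The main new step is an update under which the resulting errors do not accumulate.

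Section II states the problem. Section III presents the estimator, its contraction and convergence analysis, and the lower bounds. Section IV gives two examples.

## II. Preliminaries and Problem Formulation

We treat one landmark and return to several at the end of Section III.

### A. System description and problem formulation

Consider
$$
p(k+1)=p(k)+Tu(k),\qquad y(k)=\|l^*(k)-p(k)\|+\omega(k), \tag{1}
$$
where $p(k)\in\mathbb R^2$ is the known agent position, $u(k)$ is an arbitrary input, $l^*(k)\in\mathbb R^2$ is the landmark, and $\omega(k)$ is noise.

**Assumption II.1.** At all times under consideration,
$$
|\omega(k)|\le\nu\le R,\qquad \|l^*(k+1)-l^*(k)\|\le\varepsilon,
$$
$$
0<y(k)\le R,\qquad \|l^*(k)-p(k)\|\le R .
$$

The estimator does not know $R$, $\nu$ or $\varepsilon$. The setting of [1] is $\nu=\varepsilon=0$. Odometry errors of at most $\varepsilon$ per displacement are also covered, since they appear as landmark drift in the dead-reckoned frame.

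**Estimation problem.** Using one angle and one range as the only memory specific to the landmark, compute an estimate $l(k)$ whose worst-case error is within a constant factor of the best achievable from the entire record.

The estimated relative bearing is the direction of $l(k)-p(k)$. Its error $e(k)\in(-\pi,\pi]$ satisfies
$$
|e(k)|\le \pi\,\frac{\|l(k)-l^*(k)\|}{\|l^*(k)-p(k)\|},
$$
so it suffices to bound the position error.

### B. Width and anchored measurements

Let $W[j,k]$ be the width of the thinnest strip containing $p(j),\dots,p(k)$. It vanishes exactly when these points are collinear.

The extent of $p(k),\dots,p(k+N)$ along a unit vector $x$ lies between the maximum and the sum of the numbers $|\langle x,Tu(j)\rangle|$, $k\le j<k+N$. Hence $\mu/N\le W[k,k+N]^2\le N\mu$, where $\mu$ is the least eigenvalue of $\sum_jT^2u(j)u(j)^\top$. A uniform positive lower bound on $W[k,k+N]$ is therefore equivalent to the usual persistent excitation condition.

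Fix a time $k_0$ and call $a=p(k_0)$ the *anchor*. Put $\rho=y(k_0)$, and let $v^*$ be the unit vector from $a$ towards $l^*(k_0)$, chosen arbitrarily if these points coincide. Define
$$
q(k)=p(k)-a,\qquad c(k)=\frac{\rho^2+\|q(k)\|^2-y(k)^2}{2\rho}. \tag{2}
$$
For every unit vector $v$, the law of cosines gives
$$
\|a+\rho v-p(k)\|^2-y(k)^2=2\rho\,\big(c(k)-\langle q(k),v\rangle\big). \tag{3}
$$

**Lemma II.1.** Let $k\ge k_0$ and $\nu+(k-k_0)\varepsilon\le\eta\le R$. Then $\|a+\rho v^*-l^*(k)\|\le\eta$ and
$$
|c(k)-\langle q(k),v^*\rangle|\le s:=3R\eta/\rho. \tag{4}
$$

*Proof.* The point $a+\rho v^*$ is within $\nu$ of $l^*(k_0)$, hence within $\eta$ of $l^*(k)$. Its distance $r$ to $p(k)$ satisfies $|r-y(k)|\le2\eta$ and $r+y(k)\le3R$. Now apply (3). ∎

## III. Bearing Estimator Design

The shared variables are the anchor $a$, a *baseline* $b\in\mathbb R^2$ and a *height* $h\ge0$. For the landmark we store $\rho$ and an angle $\theta$. The estimate is
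$$
l=a+\rho v,\qquad v=(\cos\theta,\sin\theta)^\top .
$$
Fix a gain $0<\gamma\le1/32$ and a threshold $\sigma\ge0$. We call $\sigma=0$ the *mapping mode* and $\sigma>0$ the *tracking mode*. Initially $a=p(0)$, $\rho=y(0)$, $b=0$, $h=\sigma$, and $\theta$ is arbitrary.

When $b\ne0$, we write vectors in the frame of the current baseline:
$$
x_1=\langle b,x\rangle/\|b\|,\qquad x_2=\det(b,x)/\|b\|.
$$
We also put $\kappa=\gamma h/\|b\|$ and $K=\sqrt{1-\kappa^2}$. Let $\operatorname{sat}_r$ be the projection onto $[-r,r]$, and set $\operatorname{sgn}0=1$. Define a map to the unit circle by
$$
\Pi(x)=\begin{cases}
\Big(x_1,\ \operatorname{sgn}(x_2)\sqrt{1-x_1^2}\Big), & |x_1|<K,\\[2mm]
\Big(\operatorname{sgn}(x_1)\sqrt{1-\operatorname{sat}_\kappa(x_2)^2},\ \operatorname{sat}_\kappa(x_2)\Big), & |x_1|\ge K.
\end{cases} \tag{5}
$$
Away from the baseline axis, $\Pi$ keeps $x_1$ and the sign of $x_2$. Near the axis, the first coordinate determines the second poorly, so $\Pi$ keeps a saturated $x_2$ instead.

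At each sample $k\ge1$, compute $q$ and $c$ from (2), and put
$$
g=\frac{|\det(b,q)|}{\max\{\|b\|,\|q\|\}},\qquad g=0\ \text{ if } b=0 .
$$
Then perform the following steps in order. Each assignment uses the latest $b$ and $h$.

- **Height update.** If $g>2h$, set $h\leftarrow g$ and then $v\leftarrow\Pi\big(v_1,\ (c-q_1v_1)/q_2\big)$.
- **Restart.** If $\sigma>0$ and a height update has just occurred, replace $l$ by a nearest point on the circle with centre $p(k)$ and radius $y(k)$. Set $a\leftarrow p(k)$, $\rho\leftarrow y(k)$, $v\leftarrow(l-a)/\rho$, $b\leftarrow0$ and $h\leftarrow\sigma$. Skip the next step.
- **Baseline update.** If $\|q\|>\max\{2\|b\|,h\}$, set $b\leftarrow q$ and then $v\leftarrow\Pi(c/\|b\|,\ v_2)$.

The output $l(k)$ is the estimate after these steps. Since $g\le\|b\|$, we have $h\le\|b\|$ whenever $b\ne0$. Thus $\kappa\le\gamma$ and $K>0.999$. Between restarts, $h$ and $\|b\|$ never decrease.

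### A. Contraction analysis

In this subsection the anchor is fixed, and (4) is assumed at all samples involved. For nonzero vectors, let $\Delta(x,x')$ be the absolute sine of the angle between them. It satisfies the triangle inequality. The first lemma is Chan's argument [11], adapted to our thresholds.

**Lemma III.1.** Every earlier nonzero baseline $b^\circ$ satisfies
$$
\Delta(b^\circ,b)\le4h/\|b^\circ\|. \tag{6}
$$
At the end of sample $k$, if $b\ne0$, then
$$
\|q(j)\|\le2\|b\|,\qquad |q(j)_2|\le12h\qquad(k_0\le j\le k). \tag{7}
$$
Whether or not $b=0$, we have $W[k_0,k]\le24h$.

*Proof.* When the baseline test is reached, $g\le2h$. If $b\neq0$ is then replaced by $q$, we have $\|q\|>2\|b\|$ and
$$
\Delta(b,q)=g/\|b\|\le2h/\|b\|. \tag{8}
$$
Summing a geometric series gives (6).

Let $b^\circ$ be the baseline at the end of sample $j$. If $b^\circ=0$, then $\|q(j)\|\le h$. Otherwise $\|q(j)\|\le2\|b^\circ\|$, and the distance from $q(j)$ to the line $\mathbb Rb^\circ$ is either zero or at most $2g\le4h$. By (6),
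$$
|q(j)_2|\le4h+2\|b^\circ\|\cdot4h/\|b^\circ\|=12h.
$$
These estimates give (7) and the width bound. ∎

Write $\delta_i=|v_i-v_i^*|$ for $i=1,2$. For $h>0$, define the noise scale $\xi=2s/(\gamma h)$, so that $s/\|b\|=\kappa\xi/2$. The next lemma shows that the angle retains a saturated copy of one measurement exactly, however many height updates follow it.

**Lemma III.2.** Let $b\ne0$, and let $t$ be the value of $c/\|b\|$ at the latest baseline update. Then $\operatorname{sat}_K(v_1)=\operatorname{sat}_K(t)$, and
$$
K\|b\|\,\delta_1\le s+\gamma h\min\{\delta_2,\kappa\}. \tag{9}
$$
If $h>0$, then also
$$
|v_2|>\kappa\ \Rightarrow\ \big||v_2|-|v_2^*|\big|\le\xi,
\qquad
|v_2|\le\kappa\ \Rightarrow\ |v_2^*|\le\kappa+\xi. \tag{10}
$$

*Proof.* Both branches of (5) satisfy $\operatorname{sat}_K(\Pi(x)_1)=\operatorname{sat}_K(x_1)$. The identity therefore holds after a baseline update. A height update keeps the frame and replaces $K$ by some $K'\le K$. Since $\operatorname{sat}_{K'}\circ\operatorname{sat}_K=\operatorname{sat}_{K'}$, the identity persists. By (4), $|t-v_1^*|\le s/\|b\|$, and so
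$$
|\operatorname{sat}_K(v_1)-\operatorname{sat}_K(v_1^*)|\le s/\|b\|. \tag{11}
$$

Every unit vector satisfies
$$
x_1=\operatorname{sat}_K(x_1)+\operatorname{sgn}(x_1)\varphi(x_2),\qquad
\varphi(z)=\max\{\sqrt{1-z^2}-K,\,0\}.
$$
The function $\varphi$ is $(\kappa/K)$-Lipschitz and takes values in $[0,\kappa^2]$. If $\operatorname{sgn}v_1=\operatorname{sgn}v_1^*$, then (11) gives
$$
\delta_1\le s/\|b\|+(\kappa/K)\min\{\delta_2,\kappa\}.
$$
If the signs differ, then $K\delta_1=K|v_1|+K|v_1^*|$ is at most the left side of (11). Both cases imply (9).

If $|v_2|>\kappa$, then $|v_1|<K$, so $v_1=t$. Hence
$$
\big||v_2|-|v_2^*|\big|=\frac{|v_1^2-(v_1^*)^2|}{|v_2|+|v_2^*|}\le\frac{2s}{\kappa\|b\|}=\xi .
$$
If $|v_2|\le\kappa<|v_2^*|$, then $|t|\ge K$, so $K-|v_1^*|\le s/\|b\|$. Hence
$$
|v_2^*|-\kappa=\frac{K^2-(v_1^*)^2}{|v_2^*|+\kappa}\le\xi .
$$
This proves (10). ∎

**Lemma III.3.** Suppose that an update produces $v=\Pi(x)$ with $h>0$, and put $\tilde\delta=|x_2-v_2^*|$. At least one of the following holds:

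(a) $\delta_2\le\max\{\tilde\delta,\xi\}$;

(b) $|v_2^*|\le\tilde\delta$ and $\kappa<|v_2|\le\tilde\delta+\xi$.

In particular, $\delta_2\le2\tilde\delta+\xi$.

*Proof.* In the first branch of (5), $|v_2|>\kappa$. If $v_2v_2^*\ge0$, then (10) gives $\delta_2\le\xi$. Otherwise $x_2v_2^*\le0$, so $|v_2^*|\le\tilde\delta$, and (10) gives (b).

In the second branch, $v_2=\operatorname{sat}_\kappa(x_2)$. If $|v_2^*|\le\kappa$, then $\delta_2\le\tilde\delta$. Suppose that $v_2^*>\kappa$, the negative case being symmetric. If $x_2\ge\kappa$, then $\delta_2=v_2^*-\kappa\le\xi$ by (10). If $x_2<\kappa$, then $x_2\le v_2<v_2^*$, so $\delta_2\le\tilde\delta$. ∎

Alternative (b) covers a jump to the wrong side of the baseline, which can double the error. We now show that this can happen only when the baseline is already so long that it will barely rotate before the next height update.

A *phase* begins just after a height update in mapping mode, and just after initialization or a restart in tracking mode. It lasts until just before the next height update, if there is one. During a phase, $h$ is constant and positive.

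**Proposition III.4.** Let $X=\max\{\|v-v^*\|,\xi\}$ at the start of a phase. Throughout the phase,
$$
\|v-v^*\|\le25X/\gamma,\qquad \min\{\delta_2,\kappa\}\le3X\ \text{ if } b\ne0. \tag{12}
$$
Let $h^+$ and $X^+=\max\{\|v^+-v^*\|,\xi^+\}$ be the values just after the next height update, before any restart. Then
$$
h^+X^+\le7\gamma\,hX+3s/\gamma. \tag{13}
$$
At the first height update in mapping mode, (13) holds with $hX$ replaced by $0$.

*Proof.* For $b\ne0$, put $Y=\max\{\delta_2,\xi\}$. By (9),
$$
\delta_1\le\frac{\kappa}{K}\Big(\frac\xi2+\min\{\delta_2,\kappa\}\Big)\le2\kappa Y. \tag{14}
$$
At a baseline update from $b\ne0$, the frame rotates as in (8). In terms of the values before the update,
$$
\tilde\delta\le\delta_2+\frac{2h}{\|b\|}\delta_1\le\Big(1+\frac{4\gamma h^2}{\|b\|^2}\Big)Y .
$$
Since $h\le\|b\|$ and each update more than doubles $\|b\|$, the product of these factors over the phase is at most $\exp(16\gamma/3)<2$. While $b=0$, the vector $v$ is unchanged, so an update from $b=0$ has $\tilde\delta\le X$.

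As long as alternative (a) holds at every update, induction gives $Y\le2X$. By (14), $\|v-v^*\|\le3X$, and (12) holds.

Suppose that (a) fails for the first time at an update that installs the baseline $b^\circ$. At that update we still have $\tilde\delta\le2X$, so (b) gives
$$
\Delta(b^\circ,v^*)\le2X,\qquad \gamma h/\|b^\circ\|\le3X .
$$
For the rest of the phase we have $\kappa\le3X$ and, by (6),
$$
|v_2^*|=\Delta(b,v^*)\le(2+12/\gamma)X.
$$
By (10), $|v_2|\le\max\{\kappa,|v_2^*|+\xi\}\le(3+12/\gamma)X$. The first inequality in (14) gives $\delta_1\le3.5\gamma X/K\le X$. Therefore
$$
\|v-v^*\|\le\delta_1+|v_2|+|v_2^*|\le(6+24/\gamma)X\le25X/\gamma,
$$
which completes the proof of (12).

At the next height update,
$$
|q_2|=h^+\max\{\|b\|,\|q\|\}/\|b\|.
$$
Thus $|q_2|\ge h^+$ and $|q_1/q_2|\le\|b\|/h^+$. The argument $x$ of $\Pi$ satisfies
$$
x_2-v_2^*=\frac{c-\langle q,v^*\rangle-q_1(v_1-v_1^*)}{q_2}.
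$$
By (4), (9) and (12),
$$
h^+\tilde\delta\le s+\|b\|\delta_1\le s+(s+3\gamma hX)/K,
$$
where $K$ is the value before the update. If $h=0$ before the update, (9) gives the same bound without the term $3\gamma hX$.

Lemma III.3 and (14), applied after the update, give $X^+\le(1+2\gamma)(2\tilde\delta+\xi^+)$. Hence
$$
h^+X^+\le(1+2\gamma)\Big(\frac{6\gamma}{K}hX+2s+\frac{2s}{K}+\frac{2s}{\gamma}\Big).
$$
For $\gamma\le1/32$ and $K>0.999$, this implies (13). ∎

The contraction factor $7\gamma$ is independent of the range, the input and the sampling time. No lower bound on the gain is needed.

### B. Convergence analysis

Put $C=10^4/\gamma^2$. We have not tried to optimize this constant. We begin with a static landmark and an arbitrary path.

**Theorem III.5.** Let Assumption II.1 hold with $\varepsilon=0$, and run the mapping mode with $0<\gamma\le1/32$. For every input, every initial angle and every $k$,
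$$
\max_{0\le j\le k}\Big|\|l(k)-p(j)\|^2-y(j)^2\Big|\le CR\nu. \tag{15}
$$
Moreover, $\|l(k)-l^*\|\le2R$ always, and
$$
\|l(k)-l^*\|\le\frac{CR\nu}{W[0,k]}\qquad\text{whenever }W[0,k]>0. \tag{16}
$$
In particular, let $\nu=0$. Then $l(k)=l^*$ whenever $p(0),\dots,p(k)$ are not collinear. If they span a line, then $l(k)$ is $l^*$ or its reflection in that line.

*Proof.* The anchor remains $p(0)$, and Lemma II.1 applies with $\eta=\nu$, so $\rho s=3R\nu$. Both $l(k)$ and $l^*$ lie within $R$ of $p(0)$, which gives the bound $2R$.

By (13) and induction, every phase starts with
$$
hX\le\frac{3s}{\gamma(1-7\gamma)}\le\frac{4s}{\gamma}.
$$
Whenever $h>0$, (12) and (9) therefore give
$$
h\|v-v^*\|\le100s/\gamma^2,\qquad \|b\|\delta_1\le14s. \tag{17}
$$
If $h=0$ and $b\ne0$, the first inequality is trivial and the second follows from (9).

Let $W=W[0,k]>0$. Lemma III.1 gives $h\ge W/24$, so
$$
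\|l(k)-l^*\|\le\rho\|v-v^*\|+\nu\le\frac{7200R\nu}{\gamma^2W}+\nu .
$$
The path lies in a disc of radius $R$, so $W\le2R$, and (16) follows.

For $b\ne0$, combining (4), (7) and (17) gives
$$
|c(j)-\langle q(j),v\rangle|\le s+2\|b\|\delta_1+12h\delta_2\le1201s/\gamma^2 .
$$
If $b=0$, all $q(j)$ vanish and (4) gives the same bound. Now (15) follows from (3). For $\nu=0$, (15) says that $l(k)$ reproduces every range, which proves the assertion about lines. ∎

A drifting landmark requires old measurements to be forgotten. This is the purpose of the restarts.

**Theorem III.6.** Let Assumption II.1 hold, and run the tracking mode with $0<\gamma\le1/32$. Suppose that, for some integer $N$,
$$
W[k,k+N]>24\sigma\qquad\text{for all }k\ge0, \tag{18}
$$
and that $\eta:=\nu+N\varepsilon\le R$. Then, for every initial angle and every $k$,
$$
\|l(k)-l^*(k)\|\le\frac{25}{\gamma}(7\gamma)^{\lfloor k/N\rfloor}\|l(0)-l^*(0)\|+\frac{CR\eta}{\sigma}. \tag{19}
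$$

*Proof.* Let $k_0=0$, and let $k_1<k_2<\cdots$ be the restart times. Since $h=\sigma$ between restarts, Lemma III.1 and (18) give $k_{i+1}-k_i\le N$. Lemma II.1 thus applies on each interval $[k_i,k_{i+1}]$.

Put $E_i=\|l(k_i)-l^*(k_i)\|$ and $D=R\eta/(\gamma\sigma)$. The positions in a window of $N$ steps have diameter at most $2R+N\varepsilon\le3R$. Hence $\sigma\le R/8$ and $\eta\le D/256$.

At the start of phase $i$, we have $\rho\|v-v^*\|\le E_i+\nu$ and $\rho\xi=6D$. Thus $\rho X\le E_i+6D$. Since $h^+>2\sigma$, (13) gives
$$
2\rho X^+\le7\gamma(E_i+6D)+9D .
$$
Just before the restart, the position error is at most $\rho X^++\eta$. The new circle passes within $\nu$ of the landmark, so the restart moves the estimate by at most this error plus $\nu$. Therefore
$$
E_{i+1}\le2\rho X^++3\eta\le7\gamma E_i+11D,
$$
and $E_i\le(7\gamma)^iE_0+15D$.

For $k_i\le k<k_{i+1}$, (12) gives
$$
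\|l(k)-l^*(k)\|\le\frac{25}{\gamma}(E_i+6D)+\eta\le\frac{25}{\gamma}(7\gamma)^iE_0+\frac{526D}{\gamma}.
$$
Since $i\ge\lfloor k/N\rfloor$, this proves (19). ∎

For $\nu=\varepsilon=0$, (19) is global exponential stability. The agent may stop, reverse, or head straight for the landmark. The estimator uses $\sigma$ but not $N$.

### C. Optimality and extensions

In the next proposition, an estimator is any function of the whole record, and it may know $R$, $\nu$ and $\varepsilon$. For a fixed path, the worst case is taken over all landmarks and noise satisfying Assumption II.1. The proof uses the standard two-point argument of set-membership estimation [12].

**Proposition III.7.**

(i) Let $\varepsilon=0$, and let $p(0),\dots,p(k)$ have diameter at most $R/4$ and width $W$. Every estimator has worst-case error at time $k$ at least $\min\{R/8,\ R\nu/(2W)\}$. For $W=0$, the bound is $R/8$.

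(ii) Let $N\ge3$ and $0<\sigma\le R/200$. There is a path satisfying (18) on which every estimator has, at every time, worst-case error at least $\min\{R/8,\ R(\nu+N\varepsilon)/(840\sigma)\}$.

*Proof.* (i) Let $\tau$ be the claimed bound. Take the midline of a thinnest strip as the horizontal axis, with $p(0)$ at abscissa $R/2$. All positions then have abscissa in $[R/4,3R/4]$ and ordinate of modulus at most $W/2\le R/8$.

The ranges $r_\pm(j)$ to the landmarks $(0,\pm\tau)$ lie in $[R/4,R]$, and
$$
|r_+(j)-r_-(j)|=\frac{|r_+(j)^2-r_-(j)^2|}{r_+(j)+r_-(j)}\le\frac{4\tau W}{R}\le2\nu .
$$
The record $y=(r_++r_-)/2$ is admissible for both landmarks. Any estimate is at distance at least $\tau$ from one of them.

(ii) Let the agent cycle through the vertices of a regular $N$-gon with circumradius $25\sigma$ and centre $(R/2,0)$. Its width lies between $25\sigma$ and $50\sigma$, so (18) holds. Part (i) gives the lower bound $\min\{R/8,\ R\nu/(100\sigma)\}$.

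Next let $J$ be the rotation by $\pi/2$, and put
$$
l^*_\pm(k)=\pm\tau\,\frac{Jp(k)}{\|p(k)\|},\qquad \tau=\min\Big\{\frac R8,\ \frac{RN\varepsilon}{420\sigma}\Big\}.
$$
These landmarks are $2\tau$ apart and have identical ranges, which are at most $R$. Since $\|p(k)\|\ge3R/8$, each moves in one step by at most
$$
\tau\cdot\frac{8}{3R}\cdot\frac{50\pi\sigma}{N}\le\varepsilon.
$$
So $\tau$ is also a lower bound. The larger of the two bounds is at least the claimed one. ∎

With $\gamma=1/32$, the mapping mode is thus within an absolute factor of the minimax error on each path in (i), at every time and noise level. By (ii), the order of the disturbance gain in (19) cannot be improved over the class (18).

The update of [1] uses only the current bearing, the current input and two consecutive ranges. Under its small-angle approximation, it keeps a correct bearing correct. No estimator with these two properties converges globally on all non-straight paths.

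**Proposition III.8.** Let $\theta(k+1)=f(k,\theta(k),u(k),y(k),y(k+1))$ estimate the current relative bearing, with $f$ arbitrary. Suppose that $e(k)=0$ implies $e(k+1)=0$ whenever $\nu=\varepsilon=0$. Then there are a non-straight path, a static landmark and an initial angle for which $e(k)\not\to0$ on exact data.

*Proof.* Consider two scenarios, with $l^*=(0,\pm1)$ and $p(0)=(-1,\mp1)$. In both, $p(1)=(0,0)$, and the agent then alternates between $(-1,0)$ and $(0,0)$. Let the initial bearing point at $(1,0)$.

The first two ranges, $\sqrt5$ and $1$, are also those of a landmark at $(1,0)$. Hence $\theta(1)=0$ in both scenarios. From then on the inputs and ranges coincide, so the estimates coincide. The true bearings differ by at least $\pi/2$, so convergence fails in at least one scenario. ∎

For $m$ landmarks measured at each sample, the variables $a,b,h$ and all update times are common, because they depend only on the path. The estimator stores $2m+5$ numbers, and both theorems hold for every landmark with one common gain.

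For exact data, a simpler design works in any dimension and updates the current relative bearing at every sample. We claim no noise optimality for it. It combines least squares with forgetting and the familiar fact that projection onto a set containing the true value at most doubles the error, used for example in [13].

Let $d=Tu(k)$, and let $\beta(k)=y(k+1)^2-\|l(k)-p(k+1)\|^2$ be the correction term of [1]. For $0<\lambda<1/4$, propagate the shared matrix
$$
Q(k+1)=\lambda Q(k)+dd^\top,\qquad Q(0)\succeq0,
$$
and write $\|x\|_Q^2=x^\top Qx$. Let $l(k+1)$ minimize
$$
F(x)=\lambda\|x-l(k)\|_{Q(k)}^2+\big(\langle d,x-l(k)\rangle+\beta(k)/2\big)^2
$$
over the sphere $\|x-p(k+1)\|=y(k+1)$.

**Proposition III.9.** In $\mathbb R^n$, let $\nu=\varepsilon=0$ and $\|l(0)-p(0)\|=y(0)$. Then
$$
\|l(k)-l^*\|_{Q(k)}\le(2\sqrt\lambda)^k\,\|l(0)-l^*\|_{Q(0)} .
$$
If $Q(0)=0$, then $l(k)=l^*$ whenever $p(0),\dots,p(k)$ lie in no hyperplane.

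*Proof.* Both $l(k)$ and $l^*$ are at distance $y(k)$ from $p(k)$, so $\beta(k)=-2\langle d,l^*-l(k)\rangle$. Hence $F(l^*)=\lambda\|l(k)-l^*\|^2_{Q(k)}$. The triangle inequality and minimality give
$$
\|l(k+1)-l^*\|_{Q(k+1)}\le\sqrt{F(l(k+1))}+\sqrt{F(l^*)}\le2\sqrt{F(l^*)} .
$$
Finally, $Q(k)$ is positive definite once the displacements span $\mathbb R^n$. ∎

## IV. Examples

**Leaving the mirror point.** Take the first scenario of Proposition III.8, with $l^*=(0,1)$, $p(0)=(-1,-1)$ and $l(0)=(1,0)$, and run the mapping mode. At $k=1$, the baseline becomes $(1,1)$ and $v=(3,-1)/\sqrt{10}$ in its frame. The estimate is still the mirror point.

At $k=2$, we have $q_1=q_2=g=1/\sqrt2$ and $c=2/\sqrt5$. The height update gives $v=(3,1)/\sqrt{10}$, that is, $l(2)=l^*$. A gradient estimator with regressor $Tu(k)$ never converges here. Its first residual is zero, and all its later corrections are horizontal.

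**Comparison with least squares.** Let $l^*=(8,0)$, $R=12$ and $\nu\le1$. The agent visits each of the four points $(\pm1,\pm M^{-1/2})$ exactly $M$ times, and each of $(0,\pm1)$ once. The width is at least $\sqrt2$, and all true ranges lie in $[7,10]$. With $z(j)$ the ordinate of $p(j)$, the record
$$
y(j)^2=\|l^*-p(j)\|^2-7\nu\operatorname{sgn}z(j)
$$
is admissible.

Fit $y(j)^2-\|p(j)\|^2=\alpha-2\langle p(j),l\rangle$ by ordinary least squares in $(\alpha,l)$. By symmetry the regressors are orthogonal, so the error in the ordinate of $l$ is
$$
\frac{7\nu\sum_j|z(j)|}{2\sum_jz(j)^2}=\frac{7\nu(4\sqrt M+2)}{12}\ge2\nu\sqrt M .
$$
This is unbounded in $M$, while (16) gives an error of at most $9C\nu$ for every $M$.

## V. Conclusion

One angle and one range per landmark, with a small shared summary of the path, suffice for global range-only mapping in the plane. For a static landmark, recovery from exact data occurs at the first non-collinear position. Under bounded noise, the error is minimax up to a constant on every path of diameter at most $R/4$. Restarts give robust exponential tracking under persistent excitation of known level. The proven constant is large, and the estimator does not average random noise. Reducing the constant and extending the optimal noise bound to three dimensions are left open.
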